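\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Single-Server Private Linear Transformation with Individual
Privacy: A Short Proof of the Capacity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants $L$ MDS-coded combinations of $D$ out of $K$ messages held
by one server, and must not reveal whether any particular message is
involved. Heidarzadeh, Esmati, and Sprintson bounded the capacity of this
problem from above and below, and their bounds meet in many cases. This
paper gives short, self-contained proofs of both bounds for all $K,D,L$.
For the upper bound, a decoding argument replaces an entropy recursion
and an integer program. For the lower bound, one random construction
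replaces two algebraic constructions, based on Cauchy matrices and on
extending MDS codes. The new protocol is perfectly private and has zero
error, and its rate reaches the lower bound in the limit of large fields.
\end{abstract}

\section{Introduction}

This paper revisits single-server \emph{Private Linear Transformation
with individual privacy (IPLT)}. A server holds $K$ messages, and a user
needs $L$ linear combinations of $D$ of them, with a maximum distance
separable (MDS) coefficient matrix. After seeing the query, the server
must still assign probability $D/K$ to each message being among those
$D$. The question is how little the user can download.

Individual privacy was first studied for retrieval in~\cite{HKRS} and for
a single linear combination in~\cite{HS20}. The stronger requirement of
hiding the whole $D$-subset is treated in~\cite{HESjoint}. The capacity
bounds for IPLT are due to Heidarzadeh, Esmati, and Sprintson~\cite{HES}.
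The only earlier proofs we know are those of~\cite{HES} and its
conference version~\cite{EHS}, which use the same method. The
multi-server work~\cite{EH} takes the scheme of~\cite{HES} as a building
block.

In~\cite{HES}, the upper bound comes from a chain of entropy and rank
inequalities, followed by an integer linear program that is solved by
cutting planes. The lower bound uses one of two constructions, depending
on the parameters. The first aligns interference with a Cauchy matrix
and several families of multipliers, and the second extends the dual of
an MDS code. Each splits further according to where the demand is
placed, and privacy is checked case by case with Bayes' rule.

\subsection{Main Contributions}

We reprove both bounds, using only elementary linear algebra, the union
bound, and basic properties of entropy.

For the upper bound, we put the messages in a suitable order and mark
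the first $L$ out of every $D$. The answer and the unmarked messages
then determine the marked ones. Counting the marks gives the bound, so
there is nothing to optimize.

For the lower bound, we plant the demand in a random matrix made of
low-rank pieces. A dimension count shows that the unwanted pieces can be
cancelled. If the matrix is degenerate, which is rare, the user downloads
everything. All nondegenerate choices are equally likely wherever the
demand was planted, and this gives privacy. One argument covers all
parameters and all placements of the demand.

Several ingredients are borrowed. From~\cite{HES} we take the idea of
covering the messages by decodable demands, as well as the sizes of the
groups and blocks and the random placement of the support. That layout
descends from the Partition-and-Code scheme of~\cite{Kadhe}. Proving a
converse by revealing some messages and decoding the rest is familiar
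from index coding~\cite{BBJK}, and is used for individually private
retrieval in~\cite{HS22}. Our planting formula~\eqref{eq:plant} is a
matrix analogue of the choice of Reed--Solomon multipliers
in~\cite{HESjoint,EH}. Switching at random to an expensive scheme in
order to obtain exact privacy appears in~\cite{GH}.

\subsection{Notation}

Random variables are set in bold, and $[n]\triangleq\{1,\dots,n\}$. The
rows of a matrix $X$ with indices in a set $W$ form the matrix $X_W$. We
write $[E_j]_{j\in T}$ for the matrices $E_j$ placed side by side in
increasing order of $j$. An $L\times D$ matrix is \emph{MDS} if any $L$
of its columns are linearly independent.

\section{Problem Setup}

\subsection{Models and Assumptions}

The model is that of~\cite{HES}. Fix integers $1\le L\le D\le K$ and
$N\ge1$. Let $q$ be a prime power for which the set $\mathbb V$ of
$L\times D$ MDS matrices over $\mathbb F_q$ is nonempty; any $q\ge D$
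will do. The messages are the rows $X_1,\dots,X_K$ of
$X\in\mathbb F_q^{K\times N}$. The user's \emph{demand} is $Z=VX_W$,
where the \emph{support} $W$ is a $D$-subset of $[K]$ and
$V\in\mathbb V$. The variables $\mathbf X,\mathbf W,\mathbf V$ are
independent and uniform on their ranges. Thus one message has entropy
$B\triangleq N\log_2q$, and $H(\mathbf Z)=LB$.

\subsection{Privacy and Recoverability Conditions}

The user forms a discrete query $\mathbf Q$ from $(\mathbf W,\mathbf V)$
and private randomness, so $(\mathbf Q,\mathbf W,\mathbf V)$ is
independent of $\mathbf X$. The server's answer $\mathbf A$ is a function
of $(\mathbf Q,\mathbf X)$. \emph{Individual privacy} means that
\[
\Pr(i\in\mathbf W\mid\mathbf Q=Q)=D/K
\]
for all $i\in[K]$ and all queries $Q$ of positive probability.
\emph{Recoverability} means that
$H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0$.

\subsection{Problem Statement}

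An \emph{IPLT protocol} is any scheme, linear or not, that meets both
conditions. Its \emph{rate} is $LB/H(\mathbf A)$. As in~\cite{HES}, the
\emph{capacity} $\mathcal C(K,D,L)$ is the supremum of the rate, taken
over both the protocol and the field size $q$.

\section{Main Results}

Let $R\triangleq K\bmod D$ and $S\triangleq\gcd(D+R,R)=\gcd(K,D)$. The
following statements are Theorems~1 and~2 and Corollary~1 of~\cite{HES}.

\begin{theorem}\label{thm:ub}
For all $1\le L\le D\le K$,
\begin{equation}\label{eq:ub}
\mathcal C(K,D,L)\le
\left(\left\lfloor\frac KD\right\rfloor
+\min\left\{1,\frac RL\right\}\right)^{-1}.
\end{equation}
\end{theorem}

Section~\ref{sec:ub} proves this bound for every $q$ and $N$.

\begin{theorem}\label{thm:lb}
For all $1\le L\le D\le K$,
\begin{equation}\label{eq:lb}
\mathcal C(K,D,L)\ge
\left(\left\lfloor\frac KD\right\rfloor
+\min\left\{\frac RS,\frac RL\right\}\right)^{-1}.
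\end{equation}
\end{theorem}

Section~\ref{sec:lb} proves this bound for every fixed $N$.

\begin{corollary}\label{cor}
Equality holds in~\eqref{eq:ub} whenever $R\le L$ or $R\mid D$. In
particular, $\mathcal C(K,D,L)=D/K$ when $D\mid K$.
\end{corollary}

\begin{proof}
If $R=0$, both minima vanish. If $0<R\le L$, then $R/L\le1\le R/S$, so
both equal $R/L$. If $R\mid D$, then $R/S=1$.
\end{proof}

\begin{remark}
Our protocol reaches~\eqref{eq:lb} as $q\to\infty$, which proves
Theorem~\ref{thm:lb} in full because the capacity is a supremum over $q$.
The protocol of~\cite{HES} is also stated to attain that rate at finite
$q$, and we neither use nor reprove this statement. That protocol extends
a given MDS matrix to a longer one, a step that needs care. For example,
when $(K,D,L,q)=(9,6,3,9)$ an extension may not exist, because
$\mathrm{PG}(2,9)$ contains a complete $6$-arc~\cite{Hirschfeld}. Our
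proof needs no information about such extensions.
\end{remark}

\section{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

\begin{lemma}\label{lem:ub}
Every IPLT protocol satisfies
\[
H(\mathbf A)\ge\bigl(L\lfloor K/D\rfloor+\min\{L,R\}\bigr)B.
\]
\end{lemma}

\begin{proof}
Fix a query $Q$ of positive probability. List, in any order, the pairs
$(W_1,V_1),\dots,(W_n,V_n)$ that have positive probability given $Q$.
Conditioned on $Q$ and any one of these pairs, $\mathbf X$ is still
uniform. So, by recoverability, each $V_tX_{W_t}$ is a function of the
answer to $Q$. By privacy, the sets $W_t$ cover $[K]$.

Renumber the messages in order of first appearance in $W_1,\dots,W_n$.
Then each set
\[
F_t\triangleq W_t\setminus(W_1\cup\dots\cup W_{t-1})
\]
consists of at most $D$ consecutive integers. \emph{Mark} the indices in
\[
J\triangleq\{i\in[K]:(i-1)\bmod D<L\}.
\]
There are $|J|=L\lfloor K/D\rfloor+\min\{L,R\}$ marked indices, and each
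$F_t$ contains at most $L$ of them.

The answer and the unmarked messages determine $X$. Indeed, suppose that
the messages in $W_1\cup\dots\cup W_{t-1}$ have been found. The only
unknowns in $V_tX_{W_t}$ are then the marked messages in $F_t$. There are
at most $L$ of them, so their columns in $V_t$ are independent and we can
solve for them. Induction on $t$ gives all the messages. Therefore
\[
KB=H(\mathbf X\mid\mathbf Q=Q)
\le H(\mathbf A\mid\mathbf Q=Q)+(K-|J|)B.
\]
Averaging over $Q$ gives
$H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)\ge|J|B$.
\end{proof}

Since the rate is $LB/H(\mathbf A)$, Theorem~\ref{thm:ub} follows.

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

\subsection{The Random Construction}

Put $k\triangleq K/S$, $d\triangleq D/S$, and $r\triangleq R/S$. The
messages will be permuted and then cut into $k$ consecutive
\emph{groups} $\tilde X_1,\dots,\tilde X_k$, each an $S\times N$ matrix.
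Fix a partition of $[k]$ into $\lfloor K/D\rfloor$ \emph{blocks}, one of
size $d+r$ and the others of size $d$. A \emph{candidate} is a $d$-subset
of a block. From block $I$ the user will download
\[
m_I\triangleq L+(|I|-d)\min\{L,S\}
\]
linear combinations. The total is
$M\triangleq L\lfloor K/D\rfloor+r\min\{L,S\}$, and $L/M$ is the
right-hand side of~\eqref{eq:lb}.

A \emph{seed} assigns to each $j\in[k]$ an $m_I\times L$ matrix $P_j$ and
an $L\times S$ matrix $C_j$ over $\mathbb F_q$, where $I$ is the block
containing $j$. Let $\Omega$ be the set of all seeds.

Consider a seed and a candidate $T\subseteq I$. Each $P_jC_j$ has rank at
most $\min\{L,S\}$. Hence the columns of the matrices $P_jC_j$ with
$j\in I\setminus T$ span a space of dimension at most $m_I-L$. So there
is an $L\times m_I$ matrix $U_T$ of rank $L$ with
\begin{equation}\label{eq:cancel}
U_TP_jC_j=0\qquad\text{for all }j\in I\setminus T.
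\end{equation}
Take the first such matrix in a fixed ordering. Then $U_T$ \emph{does not
depend on the pairs $(P_j,C_j)$ with $j\in T$}. Define the $L\times D$
matrix
\[
V_T\triangleq[\,U_TP_jC_j\,]_{j\in T}.
\]
The seed is \emph{good} if, for every candidate $T$, the $L\times L$
matrices $U_TP_j$ with $j\in T$ are invertible and $V_T$ is MDS.

\begin{lemma}\label{lem:good}
The fraction $\varepsilon$ of seeds that are not good tends to $0$ as
$q\to\infty$.
\end{lemma}

\begin{proof}
A uniform $L\times L$ matrix is singular with probability at most $L/q$,
since each column lies in the span of the earlier ones with probability
at most $1/q$.

Draw a uniform seed, fix a candidate $T$, and condition on the pairs
$(P_j,C_j)$ with $j\notin T$. This fixes $U_T$. As $U_T$ has rank $L$,
each $U_TP_j$ with $j\in T$ is uniform. Now condition on these $P_j$ as
well. If all the $U_TP_j$ are invertible, then $V_T$ is uniform over all
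$L\times D$ matrices, because the $C_j$ with $j\in T$ are independent and
uniform. Each $L\times L$ submatrix of $V_T$ is then uniform too. There
are at most $2^k$ candidates, so the union bound gives
$\varepsilon\le2^k\bigl(d+\binom DL\bigr)L/q$.
\end{proof}

\subsection{The Protocol}

\textbf{Step 1:} The user picks a block $I$ with probability $|I|/k$, and
then a uniform $d$-subset $T$ of $I$. Thus
\begin{equation}\label{eq:balance}
\Pr(j\in\mathbf T)=d/k=D/K\qquad\text{for all }j\in[k].
\end{equation}
Next, the user picks $\pi$ uniformly among the $D!\,(K-D)!$ permutations
that move the messages indexed by $W$ into the groups indexed by $T$. The
demand now reads $Z=\sum_{j\in T}\tilde V_j\tilde X_j$, where
$\tilde V=[\tilde V_j]_{j\in T}$ is $V$ with its columns permuted.

The user then draws all entries of a seed independently and uniformly,
except for the $LD$ entries of the matrices $C_j$ with $j\in T$. This
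already determines $U_T$. The seed is completed by setting
\begin{equation}\label{eq:plant}
C_j=(U_TP_j)^{-1}\tilde V_j\qquad\text{for all }j\in T.
\end{equation}
If the inverses exist and the completed seed is good, let $\omega$ be
that seed. Otherwise let $\omega$ be the symbol $\bot$. The query is
$Q=(\pi,\omega)$.

\smallskip
\textbf{Step 2:} If $\omega=\bot$, the server returns $X$. Otherwise it
permutes the messages by $\pi$ and returns, for every block $I'$,
\[
Y_{I'}\triangleq\sum_{j\in I'}P_jC_j\tilde X_j.
\]

\textbf{Step 3:} If $\omega=\bot$, the user computes $Z$ from $X$.
Otherwise the user outputs $U_TY_I$.

\begin{lemma}\label{lem:lb}
Steps 1--3 form an IPLT protocol whose rate is at least
$L/(M+\varepsilon K+1/B)$.
\end{lemma}

\begin{proof}
\emph{Recoverability.} If $\omega\ne\bot$, then \eqref{eq:cancel}
and~\eqref{eq:plant} give $U_TY_I=\sum_{j\in T}\tilde V_j\tilde X_j=Z$.

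\emph{Privacy.} Given $\mathbf T=T$, each permutation $\pi$ arises from
exactly one support $W$. Its probability is therefore
$1/\bigl(\binom KD D!\,(K-D)!\bigr)=1/K!$, so $\boldsymbol\pi$ is
independent of $\mathbf T$.

Now condition on both $T$ and $\pi$. The matrix $\tilde{\mathbf V}$ is
uniform on $\mathbb V$, because $\mathbf V$ is independent of
$(\mathbf T,\boldsymbol\pi)$ and a fixed permutation of columns is a
bijection of $\mathbb V$. Fix a good seed $\omega$. Its matrices $U_TP_j$
with $j\in T$ are invertible, so the user obtains $\omega$ exactly when
two independent events occur:
\begin{itemize}
\item the entries drawn agree with those of $\omega$, which has
probability $q^{LD}/|\Omega|$;
\item $\tilde{\mathbf V}$ equals the matrix $V_T$ of $\omega$, which has
probability $1/|\mathbb V|$ because that matrix is MDS.
\end{itemize}
Hence, for every good seed $\omega$,
\begin{equation}\label{eq:key}
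\Pr(\boldsymbol\omega=\omega\mid\mathbf T=T,\boldsymbol\pi=\pi)
=\frac{q^{LD}}{|\mathbb V|\,|\Omega|}.
\end{equation}
This does not depend on $(T,\pi)$, and so neither does the probability of
the only other outcome, $\bot$. Thus
$\mathbf T,\boldsymbol\pi,\boldsymbol\omega$ are mutually independent,
and $\mathbf T$ is independent of $\mathbf Q$.

Finally, let $j$ be the group into which $\pi$ moves message $i$. Then
$i\in W$ if and only if $j\in T$. By~\eqref{eq:balance},
\[
\Pr(i\in\mathbf W\mid\mathbf Q=Q)=\Pr(j\in\mathbf T)=D/K.
\]

\emph{Rate.} Since $|\mathbb V|\le q^{LD}$, equation~\eqref{eq:key} gives
each good seed probability at least $1/|\Omega|$. So
$\Pr(\boldsymbol\omega=\bot)\le\varepsilon$. The answer consists of $K$
vectors in $\mathbb F_q^N$ if $\omega=\bot$, and of $M$ such vectors
otherwise. One bit tells which case holds, so
$H(\mathbf A)\le1+(M+\varepsilon K)B$.
\end{proof}

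As $q\to\infty$, both $\varepsilon$ and $1/B$ tend to $0$. Therefore
$\mathcal C(K,D,L)\ge L/M$, which is Theorem~\ref{thm:lb}.

\section{Conclusion and Future Work}

The upper bound of~\cite{HES} follows from counting marked messages. The
lower bound follows from the dimension count behind~\eqref{eq:cancel} and
the identity~\eqref{eq:key}. These arguments do not determine the
capacity outside the range of Corollary~\ref{cor}. They also leave open
the best rate over a fixed small field, where good seeds may be scarce.

\appendix[Illustrative Examples of the Protocol]

\begin{example}
Let $(K,D,L)=(3,2,1)$. There is one block of three single-message groups,
and $M=2$. A seed is good exactly when the scalars $C_1,C_2,C_3$ are
nonzero and the vectors $P_1,P_2,P_3\in\mathbb F_q^2$ are pairwise
linearly independent.

Take $q=5$ and $Z=2X_1+3X_3$, and order matrices lexicographically.
Suppose that $T=\{1,3\}$, that $\pi$ is the identity, and that the user
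draws $P_1=(1,0)^{\top}$, $P_2=(1,1)^{\top}$, $P_3=(0,1)^{\top}$, and
$C_2=4$. Then $U_T=(1,4)$, and \eqref{eq:plant} gives $C_1=C_3=2$. The
server returns $2X_1+4X_2$ and $4X_2+2X_3$. The first plus four times the
second is $Z$. The same query arises with the same probability from the
demands $2X_1+4X_2$ and $4X_2+2X_3$, and from no others. So each message
has posterior probability $2/3$.
\end{example}

\begin{example}
The three examples in~\cite{HES} have $K=24$ and $L=2$. For them our
construction has the following sizes.
\[
\begin{array}{c|c|c|c|c}
D & S & \text{block sizes} & m_I & L/M\\ \hline
8 & 8 & 1,1,1  & 2,2,2 & 1/3\\
9 & 3 & 3,5    & 2,6   & 1/4\\
7 & 1 & 7,7,10 & 2,2,5 & 2/9
\end{array}
\]
The last two rows are handled by different constructions in~\cite{HES}.
Here they differ only in the sizes of the matrices.
\end{example}

\end{document}
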